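# Hannan Consistency in Lipschitz Markov Games: Quasi-Polynomial Time Is Sufficient and Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Lipschitz Markov game, the opponent has bounded influence on the transitions. Smooth fictitious self-play (FSP) exploits an arbitrary opponent in such a game, but its guarantee has a bias that grows with the influence. Known methods without a bias take time exponential in the number of states or in the horizon. We ask what it costs to remove the bias. Suppose that the game is known, the opponent's policy is revealed after each round, and the influence per step is at most $p(1-\gamma)$, where $\gamma$ is the discount factor. For every fixed $p$ and $\varepsilon$, we give a learner whose average regret is below $\varepsilon$ after polynomially many rounds, and whose running time is quasi-polynomial in the size and horizon of the game. It responds to a mixture of opponent policies by remembering only polylogarithmically many transitions. Conversely, under the randomized exponential time hypothesis, quasi-polynomial time is necessary for every $p>0$, even for learners with unlimited memory.

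## 1 Introduction

Fictitious play asks a player to best respond to a mixture of the opponent's policies. In a matrix game, this amounts to averaging payoffs. In a Markov game it is much harder, because the trajectory is correlated with the component of the mixture that was drawn. The same difficulty makes Hannan consistency, that is, vanishing average regret against an arbitrary opponent, computationally hard in general (Abbasi-Yadkori et al., 2013; Radanovic et al., 2019; Liu et al., 2022).

The paper *Policy Optimization in Zero-Sum Markov Games: Fictitious Self-Play Provably Attains Nash Equilibria*, cited below as [FSP], replaces the mixture by an average of $Q$-functions and studies Lipschitz games. Its Remark 4.6 bounds the average regret by a vanishing term plus a regularization bias, which is at least proportional to the opponent's influence. For a given game, the bound therefore cannot be made arbitrarily small. This leads to our question.

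*Does bounded influence make arbitrarily small regret computationally attainable, or does it only limit the damage done by ignoring the opponent?*

We consider the regime in which the opponent alters, in expectation, a constant number of transitions per effective horizon. If the altered transitions were flagged, the learner could remember them and plan on a shallow tree. However, they are not flagged, any step may be one of them, and the horizon is long.

We show that a short memory is nevertheless enough. The learner records the transitions that are individually informative about the opponent, together with a small random sample of its state-action pairs. What it forgets is essentially a martingale with small increments. This martingale can be large in norm, but it is nearly uncorrelated with every decision that is based on few bits.

**Contribution.** We prove two main results. First, for every fixed influence level and accuracy, the bias can be removed in quasi-polynomial time. The guarantee allows arbitrary influence on the rewards, needs no concentrability or mixing assumption, and holds against all policies with polylogarithmic memory, not only Markov ones. Second, under the randomized exponential time hypothesis (ETH), polynomial time is impossible, however small the fixed influence level is. To our knowledge, these are the first subexponential-time algorithm and the first quasi-polynomial lower bound for this problem.

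**Related Work.** Even-Dar et al. (2009) obtain vanishing regret when the opponent cannot affect transitions. When it can, the efficient methods of Yu & Mannor (2009), Wei et al. (2022), Jin et al. (2023), and [FSP] have bounds with a term proportional to the total perturbation, which is linear in the number of rounds here. Several of these use weaker feedback than we do. Radanovic et al. (2019), whose notion of influence and feedback model we adopt, need a slowly changing opponent. Schlisselberg et al. (2026) let only some steps be adversarial, whereas we let every step be weakly adversarial. Without such restrictions, vanishing regret is obtained by enumerating policies (Abbasi-Yadkori et al., 2013; Liu et al., 2022) or histories (Wang et al., 2026), both at exponential cost.

Responding to a known mixture is planning in a multi-model Markov decision process, which is hard in general (Steimle et al., 2021). Golowich et al. (2023) plan in quasi-polynomial time in partially observable models under an observability condition, which we do not assume.

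Several of our tools are borrowed. The relaxation is that of Sherali & Adams (1990). Discarding one intermediate scale is a standard device in approximation schemes. The passage from responses to regret follows ideas of Kakade et al. (2009) and Bernstein & Shimkin (2015). The lower bound adapts birthday repetition (Aaronson et al., 2014) in its partition form (Babichenko et al., 2016).

## 2 Background

**Zero-Sum Markov Games.** Consider a finite game $(\mathcal S,\mathcal A^1,\mathcal A^2,\mathcal P,r,\gamma)$ with rewards in $[0,1]$ and initial distribution $\nu$. Player 1 is the learner. Its policy $\sigma$ may depend on past states, its own past actions, and private randomness. It does not see the opponent's actions during an episode. Against a stationary opponent policy $y$, it earns
$$
\mathcal J(\sigma,y)=(1-\gamma)\cdot\mathbb E_{\sigma,y}\Big[\sum_{h\ge0}\gamma^h\, r(s_h,a_h,b_h)\Big].
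$$
The game is given by explicit tables. Let $N$ be the larger of its description length and $1/(1-\gamma)$.

**Policies with Memory.** A policy has $B$ bits of memory if it keeps an internal state with at most $2^B$ values. Its action is drawn as a function of $(h,s_h)$ and the internal state. The next internal state is drawn as a function of the current one and $(h,s_h,a_h,s_{h+1})$. Let $\Pi_B$ be the class of such policies. Thus $\Pi_0$ is the class of Markov policies.

**Regret.** The learner knows the game. In round $t$ it chooses $\sigma_t$. The opponent then chooses $y_t$, possibly knowing $\sigma_t$, and $y_t$ is revealed after the round. We define
$$
\mathrm{Reg}_T(\Pi_B)=\sup_{\pi\in\Pi_B}\sum_{t=1}^T\big[\mathcal J(\pi,y_t)-\mathcal J(\sigma_t,y_t)\big].
$$

**Assumption 2.1** (Lipschitz Game). The influence
$$
\iota=\max_{s,a,b,b'}\tfrac12\big\|\mathcal P(\cdot\,|\,s,a,b)-\mathcal P(\cdot\,|\,s,a,b')\big\|_1
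$$
satisfies $\iota\le p\cdot(1-\gamma)$.

This is the tabular influence of Radanovic et al. (2019). A Kullback–Leibler variant is used in [FSP], whose sufficient condition for players of comparable influence is of order $(1-\gamma)^2/\log|\mathcal A^1|$.

## 3 Fictitious Play with Selective Memory

In this section we construct the learner. Fix $\varepsilon\in(0,1/2]$ and assume without loss of generality that $p\ge1$.

### 3.1 Mixed Policies: From Mixtures to Pseudo-Mixtures

Set
$$
H_0=\Big\lceil\frac{\ln(1/\varepsilon)}{1-\gamma}\Big\rceil,\qquad
\Lambda=4p\big(1+\ln(1/\varepsilon)\big),\qquad
m=\min\big\{H_0,\lceil2\Lambda^2/\varepsilon\rceil\big\},
$$
and let $L=\lceil H_0/m\rceil$, $H=mL$, and $\delta=\Lambda/m$. Since $H\le2H_0$, we have $2\iota\le\delta/L$.

We first pass to a game with $H$ steps and a terminal reward. After action $a$ at $s\in\mathcal S$, the state moves according to $\mathcal P$ with probability $\gamma$. Otherwise it moves to a new absorbing state $[s,a]$. At time $H$, the state $[s,a]$ pays $r(s,a,b)$, where $b$ is the opponent's action there, and the states in $\mathcal S$ pay zero. A policy $y$ plays $y(\cdot\,|\,s)$ at both $s$ and $[s,a]$. A learner's policy for this game is used in the original game by acting as if absorption never occurs, and arbitrarily from time $H$ on.

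Let $P$ be the new kernel. Let $n\ge2$ be the largest of $H$, the new number of states, and the numbers of actions.

A deterministic Markov opponent is an assignment $\beta$ of actions to variables $\beta_{h,s}$. Let $P_0(\cdot\,|\,s,a)$ be the average of $P(\cdot\,|\,s,a,b)$ over $b$. An *edge* is a tuple $e=(h,s,a,s')$ with $P_0(s'\,|\,s,a)>0$. Define
$$
\xi_e(\beta)=\frac{P(s'\,|\,s,a,\beta_{h,s})}{P_0(s'\,|\,s,a)}-1 .
$$
For every $\beta$ and $(h,s,a)$,
$$
|\xi_e|\le n,\qquad \sum_{s'}P_0(s'\,|\,s,a)\,\xi_e=0,\qquad \sum_{s'}P_0(s'\,|\,s,a)\,|\xi_e|\le\delta/L. \tag{3.1}
$$
Write $R_s(\beta)\in[0,1]$ for the terminal reward, which depends only on $\beta_{H,s}$. From here through Appendix C, expectations over trajectories are taken under $P_0$.

For $j\le m$, *block* $j$ consists of the times $(j-1)L,\dots,jL-1$. Block $m+1$ is the time $H$. Let $\mathcal F_j$ be the span of the constant function and the indicators $\mathbb 1\{\beta_{h,s}=b\}$ with $h$ in block $j$. A *monomial* is a product of such indicators with at most one from each block. There are $d\le n^{4(m+1)}$ monomials.

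For a trajectory with edges $e_h$, let $X_j=\sum_{h\in\text{block }j}\xi_{e_h}\in\mathcal F_j$. The *continuation* of a policy $\sigma$ that starts block $j$ at state $s$ is the polynomial
$$
\varphi^\sigma_{j,s}=\mathbb E_\sigma\Big[R_{s_H}\cdot\prod_{k=j}^m(1+X_k)\Big]. \tag{3.2}
$$
We fix its coefficients by expanding each $\xi_e$ and $R_s$ in the indicators of its one variable. Let $\Phi(\sigma)$ be the coefficient vector of $\sum_s\nu(s)\varphi^\sigma_{1,s}$. A trajectory produces each monomial at most once, so $\Phi(\sigma)\in[-n^m,n^m]^d$.

A *pseudo-mixture* is a linear functional $\mu$ on the span of the monomials such that $\mu[1]=1$ and $\mu[\psi]\ge0$ for every monomial $\psi$. This span is the tensor product of the spaces $\mathcal F_j$. Hence all linear relations among monomials are generated by the identities $\sum_b\psi\cdot\mathbb 1\{\beta_{h,s}=b\}=\psi$, where $\psi$ has no variable in the block of $h$. The vectors $(\mu[\psi])_\psi$ therefore form an explicit polytope $\mathcal M\subset[0,1]^d$.

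A policy $y$ gives a point $\mu_y\in\mathcal M$ by drawing the variables independently. In particular, $\mathcal M$ contains all mixtures of opponent policies.

### 3.2 Best Responses: From Full Histories to Short Lists

Fix $\mu\in\mathcal M$ and set
$$
I=\lceil12\Lambda e^{3\Lambda}/\varepsilon\rceil,\qquad \ell=\lceil9m\ln n\rceil+B,\qquad K_i=(2I^3\ell)^i,\qquad k_i=K_i/(2I).
$$
Note that $k_1=I^2\ell$ and $k_{i+1}=I^2K_i\ell$.

We define a recursive procedure $\mathrm{Respond}(j,s,g,G)$, which returns a policy that starts block $j$ at $s$. Here
$$
g=g_1\cdots g_{j-1},\qquad G=G_1\cdots G_{j-1},\qquad g_k,G_k\in\mathcal F_k,\qquad |g_k|\le G_k. \tag{3.3}
$$
The product $g$ stands in for the likelihood of the past. If $j=m+1$ or $\mu[G]=0$, the procedure returns any Markov policy.

Otherwise, give each edge of block $j$ the weight $w(e)=\mu[G\,|\xi_e|]/\mu[G]$. For each *scale* $i\in\{1,\dots,I\}$, do the following.

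**Step 1: Classify the edges.** Call $e$ *heavy* if $w(e)>\delta/k_i$, *light* if $w(e)\le\delta/k_{i+1}$, and *medium* otherwise. Let $W_i$ be the total weight of the medium edges traversed in the block. Define
$$
c_{h,s,a}=\sum_{s':\,(h,s,a,s')\text{ light}}P_0(s'\,|\,s,a)\,\xi_{(h,s,a,s')}\in\mathcal F_j .
$$
By (3.1), $|c_{h,s,a}|\le\delta/L$.

**Step 2: Keep a list.** The list $Z$ starts empty. A step is *active* if $Z$ has fewer than $K_i$ entries when the step begins. In an active step, after choosing $a_h$, toss a fresh coin $\chi_h$ with mean $q=\min\{1,k_1/L\}$, and append $(h,s_h,a_h)$ if $\chi_h=1$. Also append $e_h$ if it is heavy. Define
$$
\widehat g_Z=1+\sum_{e\in Z}\xi_e+\frac1q\sum_{(h,s,a)\in Z}c_{h,s,a}.
$$
Define $\widehat G_Z$ by the same formula with each summand replaced by its absolute value.

**Step 3: Recurse.** For every final state $s'$ of the block and every list $Z$, call $\mathrm{Respond}(j+1,s',g\widehat g_Z,G\widehat G_Z)$. Let $\varphi_{s',Z}$ be the continuation of the returned policy.

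**Step 4: Plan.** By backward induction over the states $(h,s_h,Z)$, find a policy for block $j$ that maximizes
$$
\mathbb E\Big[\mu[g\,\widehat g_Z\,\varphi_{s',Z}]-e^\Lambda\mu[G]\cdot W_i\Big]. \tag{3.4}
$$
Let $O_i$ be the maximum.

The procedure selects the scale with the largest $O_i$. The returned policy plays the corresponding maximizer in block $j$ and then follows the policy computed for $(s',Z)$.

Finally, let $\mathrm{BR}(\mu)$ be the policy that follows $\mathrm{Respond}(1,s_0,1,1)$ from each initial state $s_0$.

### 3.3 Implementing the Learner

In each round, the learner responds repeatedly to a fictitious opponent that runs gradient descent on $\mathcal M$, and it plays the mixture of these responses. A vector $z_t$ steers the fictitious opponent toward the real one. Let $D=n^m\sqrt d$ and $U=\lceil4D^2d/\varepsilon^2\rceil$.

---

**Algorithm 1** Fictitious Play with Selective Memory

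1. Initialize $z_1=0$.
2. **For** $t=1,\dots,T$:
   - Choose any $\mu^1\in\mathcal M$. For $u=1,\dots,U$, set $\sigma^u=\mathrm{BR}(\mu^u)$ and
   $$\mu^{u+1}=\mathrm{Proj}_{\mathcal M}\Big(\mu^u-\tfrac{\sqrt d}{2D\sqrt U}\big(\Phi(\sigma^u)-z_t\big)\Big).$$
   - Play the uniform mixture $\sigma_t$ of $\sigma^1,\dots,\sigma^U$. Let $\bar\mu_t$ be the average of $\mu^1,\dots,\mu^U$.
   - Observe $y_t$ and set
   $$z_{t+1}=\mathrm{Proj}_{[-n^m,n^m]^d}\Big(z_t+\tfrac{D}{\sqrt{dT}}(\mu_{y_t}-\bar\mu_t)\Big).$$

---

Running times count arithmetic operations and Euclidean projections. Each projection is a convex quadratic program of size $n^{O(m)}$.

## 4 Main Results

Throughout, Assumption 2.1 holds. Constants in the time and memory bounds may depend on $p$ and $\varepsilon$.

### 4.1 Short Lists as Approximate Best Responses

The polynomial in (3.2) approximates the performance of every policy.

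**Proposition 4.1.** For all $\sigma$ and $y$, we have $|\mathcal J(\sigma,y)-\langle\mu_y,\Phi(\sigma)\rangle|\le2\varepsilon$.

*Proof.* See Appendix A. □

The next theorem is the core of the paper. Applied to a true mixture, it supplies the response step of fictitious play.

**Theorem 4.2** (Response to a Pseudo-Mixture). For every $\mu\in\mathcal M$,
$$
\langle\mu,\Phi(\mathrm{BR}(\mu))\rangle\ge\sup_{\pi\in\Pi_B}\langle\mu,\Phi(\pi)\rangle-\varepsilon .
$$
The policy $\mathrm{BR}(\mu)$ has $O((B+\log N)^{I+1})$ bits of memory. Both it and $\Phi(\mathrm{BR}(\mu))$ are computable in time $\exp(O((B+\log N)^{I+1}))$.

*Proof.* See Appendix B. The main step is Lemma B.3, which bounds the cost of forgetting. □

### 4.2 The Complexity of Hannan Consistency

**Theorem 4.3** (Upper Bound). Against every opponent, Algorithm 1 satisfies
$$
\mathrm{Reg}_T(\Pi_B)\le6\varepsilon\cdot T+n^{5m+4}\cdot\sqrt T,
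$$
and each round takes time $\exp(O((B+\log N)^{I+1}))$. Here $n=O(N^2)$, $m=O(p^2\varepsilon^{-1}\log^2(1/\varepsilon))$, and $I=(1/\varepsilon)^{O(p)}$.

*Proof.* See Appendix C. □

For fixed $p$ and $\varepsilon$, the average regret is thus at most $7\varepsilon$ after polynomially many rounds. The total time is quasi-polynomial whenever $B$ is polylogarithmic in $N$. The benchmark in Remark 4.6 of [FSP] is already covered by $B=0$.

For the converse, recall the randomized ETH. By the sparsification lemma (Impagliazzo et al., 2001), it implies that no bounded-error algorithm decides 3SAT with $n_0$ clauses in time $2^{o(n_0)}$. We say that a learner *runs in time* $\tau$ if $\tau$ bounds its number of rounds $T$, its total update time, and the time its policies need to choose an action.

**Theorem 4.4** (Lower Bound). Assume the randomized ETH. There is an absolute constant $c_0>0$ such that the following holds for every rational $p\in(0,1]$ and every $\alpha\in(0,1)$. No randomized learner that runs in time $\exp(O((\log N)^{2-\alpha}))$ guarantees
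$$
\mathbb E[\mathrm{Reg}_T(\Pi_0)]\le c_0\,p^3\cdot T
$$
in all games satisfying Assumption 2.1. This holds even if the learner chooses $T$, the opponent is oblivious, the reward depends only on the state, and the benchmark is restricted to stationary policies.

*Proof.* See Appendix D. □

**Remark 4.5** (Scope). The two theorems show that the complexity is quasi-polynomial, but they do not determine the power of the logarithm. We do not know whether it must grow as $\varepsilon\to0$, and our exponent is far too large for practical use. The upper bound uses a known tabular game and revealed policies, whereas [FSP] uses only policy evaluation. The lower bound uses the fact that the opponent's actions are hidden within an episode.

## References

- [FSP] Policy optimization in zero-sum Markov games: Fictitious self-play provably attains Nash equilibria. Manuscript.
- Aaronson, Impagliazzo & Moshkovitz (2014). AM with multiple Merlins. *CCC*.
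- Abbasi-Yadkori, Bartlett, Kanade, Seldin & Szepesvári (2013). Online learning in Markov decision processes with adversarially chosen transition probability distributions. *NeurIPS*.
- Babichenko, Papadimitriou & Rubinstein (2016). Can almost everybody be almost happy? *ITCS*.
- Bernstein & Shimkin (2015). Response-based approachability with applications to generalized no-regret problems. *JMLR*.
- Dinur (2007). The PCP theorem by gap amplification. *JACM*.
- Even-Dar, Kakade & Mansour (2009). Online Markov decision processes. *Mathematics of Operations Research*.
- Golowich, Moitra & Rohatgi (2023). Planning and learning in partially observable systems via filter stability. *STOC*.
- Impagliazzo, Paturi & Zane (2001). Which problems have strongly exponential complexity? *JCSS*.
- Jin, Liu, Rouyer, Chang, Wei & Luo (2023). No-regret online reinforcement learning with adversarial losses and transitions. *NeurIPS*.
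- Kakade, Kalai & Ligett (2009). Playing games with approximation algorithms. *SIAM Journal on Computing*.
- Liu, Wang & Jin (2022). Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. *ICML*.
- Radanovic, Devidze, Parkes & Singla (2019). Learning to collaborate in Markov decision processes. *ICML*.
- Schlisselberg, Lancewicki & Mansour (2026). Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474.
- Sherali & Adams (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*.
- Steimle, Kaufman & Denton (2021). Multi-model Markov decision processes. *IISE Transactions*.
- Wang, Ji, Shi & Zou (2026). Minimax optimal adversarial reinforcement learning. arXiv:2611.38536.
- Wei, Dann & Zimmert (2022). A model selection approach for corruption robust reinforcement learning. *ALT*.
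- Yu & Mannor (2009). Online learning in Markov decision processes with arbitrarily changing rewards and transitions. *GameNets*.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Proof of Proposition 4.1

The expected terminal reward of the $H$-step game equals the sum of the first $H$ terms of $\mathcal J(\sigma,y)$. The remaining terms total at most $\gamma^H\le\varepsilon$.

Each variable $\beta_{h,s}$ is used at most once, so we may draw $\beta$ from $y$ in advance. For fixed $\beta$, a change of measure gives the expected terminal reward as
$$
\mathbb E_\sigma\Big[R_{s_H}\prod_{j=1}^m\mathcal L_j\Big],\qquad \mathcal L_j=\prod_{h\in\text{block }j}(1+\xi_{e_h}).
$$
If $m=H_0$, then $L=1$ and $\mathcal L_j=1+X_j$, so there is no further error.

Otherwise $m\ge2\Lambda^2/\varepsilon$ and $\delta\le1$. Let $\Delta_j=\mathcal L_j-1-X_j$. Given the history before block $j$, the variable $\mathcal L_j$ is nonnegative with mean one. By (3.1), the conditional mean of $|\Delta_j|$ is at most
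$$
\sum_{k\ge2}\binom Lk(\delta/L)^k\le e^\delta-1-\delta\le\delta^2 .
$$
Expanding $\prod_j(\mathcal L_j-\Delta_j)$ and conditioning block by block yields
$$
\mathbb E_\sigma\Big|\prod_j(1+X_j)-\prod_j\mathcal L_j\Big|\le(1+\delta^2)^m-1\le e^{\varepsilon/2}-1\le\varepsilon .
$$
Averaging over $\beta$ completes the proof. □

## B Proof of Theorem 4.2

**Lemma B.1** (Domination). Let $g=g_1\cdots g_j$ and $G=G_1\cdots G_j$, where $g_k,G_k\in\mathcal F_k$ and $|g_k|\le G_k$.

(I) We have $|\mu[g]|\le\mu[G]$.

(II) If $j\le m$ and $\varphi=\sum_\psi\varphi_\psi\psi$ is a continuation from block $j+1$, then
$$
|\mu[g\varphi]|\le\sum_\psi|\varphi_\psi|\cdot\mu[G\psi]\le e^\Lambda\mu[G].
$$

*Proof.* An element of $\mathcal F_k$ is a sum of functions of distinct variables. If it is nonnegative, then subtracting from each summand its minimum writes it as a nonnegative combination of indicators and the constant one. Hence $\mu$ is nonnegative on products of nonnegative factors from distinct blocks. Now write $g_k=g_k^+-g_k^-$ and $G_k=g_k^++g_k^-$, where $g_k^\pm=(G_k\pm g_k)/2\ge0$. Expanding both products proves (I).

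The first inequality in (II) follows from (I). For the second, let $X_k^\#=\sum_{h\in\text{block }k}|\xi_{e_h}|$. The triangle inequality for the coefficients gives
$$
\sum_\psi|\varphi_\psi|\,\mu[G\psi]\le\mathbb E\,\mu\Big[G\,R_{s_H}\prod_{k=j+1}^m(1+X_k^\#)\Big].
$$
By (I), we may replace $R_{s_H}$ by one. Next, condition on the history before block $m$. By linearity of $\mu$, the last factor may be replaced by its conditional mean. This mean belongs to $\mathcal F_m$ and lies in $[0,1+\delta]$ by (3.1), so (I) lets us replace it by $1+\delta$. Repeating this for the earlier blocks gives the bound $(1+\delta)^m\mu[G]\le e^\Lambda\mu[G]$. □

**Lemma B.2** (Maximal Inequality). Consider $M$ martingales that start at zero and have $L$ steps. Suppose that every increment has absolute value at most $2\delta/k$ and conditional variance at most $\delta^2/(kL)$, where $k\ge I^2\ln(2M)$. Then their final values $Y_1,\dots,Y_M$ satisfy $\mathbb E\max_v|Y_v|\le2\delta/I$.

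*Proof.* Let $\theta=k/(I\delta)$, so that $\theta\cdot2\delta/k\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\pm\theta Y_v}\le e^{\theta^2\delta^2/k}$. By Jensen's inequality,
$$
\mathbb E\max_v|Y_v|\le\ln(2M)/\theta+\theta\delta^2/k\le2\delta/I. \qquad\square
$$

Now fix a call $\mathrm{Respond}(j,s,g,G)$ with $j\le m$ and $\mu[G]>0$, and write $C=e^\Lambda\mu[G]$. By (3.1) and Lemma B.1, for every continuation $\varphi$ from block $j+1$,
$$
\sum_{s'}P_0(s'\,|\,s_h,a_h)\,w(h,s_h,a_h,s')\le\delta/L,\qquad |\mu[g\,\xi_e\,\varphi]|\le C\,w(e). \tag{B.1}
$$

**Lemma B.3** (Forgetting). Let any policy play block $j$ while the list $Z$ is kept at scale $i$. Let $\varphi$ be a random continuation from block $j+1$ that takes values in a fixed set of size at most $e^{K_i\ell}/2$. It may depend arbitrarily on the trajectory and the coins. Then
$$
\mathbb E\,\big|\mu[g\,(1+X_j-\widehat g_Z)\,\varphi]\big|\le C\cdot(\mathbb EW_i+5\delta/I).
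$$

*Proof.* Let $A_h$ indicate that step $h$ is active, which is known before the step. Abbreviate $\xi_h=\xi_{e_h}$ and $c_h=c_{h,s_h,a_h}$. The recorded heavy edges cancel, and we obtain
$$
\begin{aligned}
1+X_j-\widehat g_Z={}&\underbrace{\sum_h(1-A_h)\xi_h}_{E_1}+\underbrace{\sum_hA_h\xi_h\mathbb 1\{e_h\text{ medium}\}}_{E_2}\\
&+\underbrace{\sum_hA_h\big(\xi_h\mathbb 1\{e_h\text{ light}\}-c_h\big)}_{E_3}+\underbrace{\sum_hA_h(1-\chi_h/q)\,c_h}_{E_4}.
\end{aligned}
$$

*Overflow.* By (B.1), each step is heavy with conditional probability at most $k_i/L$. The expected length of $Z$ is thus at most $k_i+k_1\le2k_i$. By Markov's inequality, some step is inactive with probability at most $2k_i/K_i=1/I$. Applying (B.1) again gives $\mathbb E|\mu[gE_1\varphi]|\le C\delta/I$.

*Medium edges.* By (B.1), $|\mu[gE_2\varphi]|\le CW_i$.

*Light edges.* For each fixed value $\varphi'$ of $\varphi$, the quantity $\mu[gE_3\varphi']/C$ is the final value of a real martingale. Its increments are the centered versions of
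$$
\zeta_h=A_h\,\mathbb 1\{e_h\text{ light}\}\cdot\mu[g\,\xi_h\,\varphi']/C .
$$
We have $|\zeta_h|\le\min\{w(e_h),\delta/k_{i+1}\}$, so the conditional second moment of $\zeta_h$ is at most $\delta^2/(k_{i+1}L)$. Since $k_{i+1}=I^2K_i\ell$, Lemma B.2 applies to all values $\varphi'$ at once. It gives $\mathbb E|\mu[gE_3\varphi]|\le2C\delta/I$.

*Sampling.* If $q=1$, then $E_4=0$. Otherwise $q=k_1/L$. Let $\psi$ be a monomial in the blocks after $j$. By Lemma B.1(I),
$$
|\mu[g\,c_h\,\psi]|\le(\delta/L)\,\mu[G\psi].
$$
Monomials with $\mu[G\psi]=0$ therefore contribute nothing. For the others, $Y_\psi=\mu[gE_4\psi]/\mu[G\psi]$ is the final value of a martingale with increments at most $\delta/k_1$ and conditional variances at most $\delta^2/(k_1L)$. Since $\ln(2d)\le\ell$, Lemma B.2 gives $\mathbb E\max_\psi|Y_\psi|\le2\delta/I$. By Lemma B.1(II), $|\mu[gE_4\varphi]|\le C\max_\psi|Y_\psi|$.

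Adding the four bounds proves the lemma. □

*Proof of Theorem 4.2.* Set $\varepsilon_{m+1}=0$ and $\varepsilon_j=(1+2\delta)\varepsilon_{j+1}+12e^\Lambda\delta/I$. We show by backward induction that, for all inputs satisfying (3.3), the policy $\sigma=\mathrm{Respond}(j,s,g,G)$ satisfies
$$
\mu[g\,\varphi^\sigma_{j,s}]\ge\mu[g\,\varphi^\pi_{j,s}]-\varepsilon_j\,\mu[G] \tag{B.2}
$$
for every $\pi\in\Pi_B$, started from any internal state. If $j=m+1$, both continuations equal $R_s$. If $\mu[G]=0$, both sides vanish by Lemma B.1. Assume that neither case applies.

*The returned policy nearly attains its planned value.* At scale $i$, a list has at most $K_i+1$ entries. Hence there are at most $n^{5K_i+6}\le e^{K_i\ell}/2$ pairs $(s',Z)$. After block $j$, the policy $\sigma$ depends only on this pair, so $\varphi^\sigma_{j,s}=\mathbb E_\sigma[(1+X_j)\varphi_{s',Z}]$. Lemma B.3 and the penalty in (3.4) give
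$$
\mu[g\,\varphi^\sigma_{j,s}]\ge\max_iO_i-5C\delta/I. \tag{B.3}
$$

*Some planned value nearly matches the benchmark.* An edge is medium at no more than one scale, and the law of $\pi$'s trajectory does not depend on the scale. By (B.1), $\sum_i\mathbb E_\pi W_i\le\delta$. Choose $i$ with $\mathbb E_\pi W_i\le\delta/I$.

Run $\pi$ in block $j$ while keeping the list at this scale. Let $\varphi^*$ be the continuation of $\pi$ from its final state and internal state. Then $\varphi^\pi_{j,s}=\mathbb E_\pi[(1+X_j)\varphi^*]$, and $\varphi^*$ takes at most $n2^B\le e^{K_i\ell}/2$ values.

Backward induction is optimal among all history-dependent policies, so $O_i$ is at least the value of (3.4) under $\pi$. Moreover, $\mathbb E_\pi\mu[G\widehat G_Z]\le(1+2\delta)\mu[G]$, by (B.1) and $|c_h|\le\delta/L$. The induction hypothesis, followed by Lemma B.3, now gives
$$
\begin{aligned}
O_i&\ge\mathbb E_\pi\,\mu[g\,\widehat g_Z\,\varphi^*]-(1+2\delta)\varepsilon_{j+1}\mu[G]-C\delta/I\\
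&\ge\mu[g\,\varphi^\pi_{j,s}]-(1+2\delta)\varepsilon_{j+1}\mu[G]-7C\delta/I .
\end{aligned}
$$
Together with (B.3), this proves (B.2).

Unrolling the recursion gives
$$
\varepsilon_1\le m(1+2\delta)^m\cdot12e^\Lambda\delta/I\le12\Lambda e^{3\Lambda}/I\le\varepsilon .
$$
Taking $j=1$ and averaging over $s\sim\nu$ proves the inequality in the theorem.

*Complexity.* Each call makes at most $In^{5K_I+6}$ recursive calls and solves a planning problem of size $n^{O(K_I)}$. The coefficients of $\mathbb E_\sigma[(1+X_j)\varphi_{s',Z}]$ are obtained by a forward and a backward pass over the same states. The recursion has depth $m$, so the total time is $n^{O(mK_I)}$. The policy stores its initial state and one pair $(s',Z)$ per block, which takes $O(mK_I\log n)$ bits. Finally, $K_I=O((B+\log N)^I)$. □

## C Proof of Theorem 4.3

We use the standard bound for projected online gradient descent (Zinkevich, 2003). Suppose that linear losses have gradients of norm at most $G$, and that a feasible comparator is within distance $R$ of the initial point. Then the stepsize $R/(G\sqrt T)$ gives regret at most $RG\sqrt T$ over $T$ steps.

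Fix $\pi\in\Pi_B$ and a round $t$. The set $\mathcal M$ has diameter at most $\sqrt d$, and $\|\Phi(\sigma^u)-z_t\|_2\le2D$. The inner loop thus has average regret at most $2D\sqrt{d/U}\le\varepsilon$ against every point of $\mathcal M$, including $\mu_{y_t}$. Since $\Phi(\sigma_t)$ is the average of the vectors $\Phi(\sigma^u)$, Theorem 4.2 gives
$$
\langle\mu_{y_t},\Phi(\sigma_t)-z_t\rangle\ge\frac1U\sum_{u=1}^U\langle\mu^u,\Phi(\sigma^u)-z_t\rangle-\varepsilon\ge\langle\bar\mu_t,\Phi(\pi)-z_t\rangle-2\varepsilon .
$$
Rearranging,
$$
\langle\mu_{y_t},\Phi(\pi)-\Phi(\sigma_t)\rangle\le\langle\mu_{y_t}-\bar\mu_t,\Phi(\pi)-z_t\rangle+2\varepsilon .
$$
The inner products on the right sum to the regret of the outer gradient ascent against $\Phi(\pi)$. This regret is at most $D\sqrt{dT}\le n^{5m+4}\sqrt T$. Applying Proposition 4.1 to $\pi$ and $\sigma_t$ adds $4\varepsilon$ per round, which proves the regret bound.

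A round makes $U=n^{O(m)}$ calls to $\mathrm{BR}$, so the time bound follows from Theorem 4.2. □

## D Proof of Theorem 4.4

Symbols introduced in this appendix are local to it. We use the quasilinear PCP theorem of Dinur (2007) in its standard bounded-degree bipartite form.

> There are a finite alphabet $\Sigma$ and constants $\Delta$ and $c>0$ with the following property. A 3SAT formula with $n_0$ clauses can be converted in polynomial time into a bipartite constraint graph over $\Sigma$, with maximum degree $\Delta$ and $E\le n_0\,\mathrm{polylog}(n_0)$ constraints. If the formula is satisfiable, some labeling satisfies all constraints. Otherwise, every labeling violates at least $cE$ of them.

We may assume that $E$ is large and that no vertex is isolated.

**Partitioning the Constraints.** Let $k=\lceil\sqrt E\rceil$. On each side, assign the vertices independently and uniformly to $k$ groups. *Cell* $(h,v)$ consists of the constraints between left group $h$ and right group $v$.

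A constraint shares its cell with at most $2\Delta+E/k^2\le2\Delta+1$ others in expectation. Call a cell *crowded* if it has more than $D_0=\lceil40(2\Delta+1)/c\rceil$ constraints. By Markov's inequality applied twice, with probability at least $0.95$ the crowded cells contain at most $cE/2$ constraints. By a Chernoff bound, all groups have at most $2k$ vertices with probability $1-o(1)$. Resample until both properties hold, and delete the constraints in crowded cells.

A labeling *wins* a cell if it satisfies all remaining constraints there. If the formula is satisfiable, some labeling wins all cells. Otherwise, every labeling loses at least $cE/(2D_0)\ge c'k^2$ cells, where $c'=c/(8D_0)$.

For a labeling $a$ of left group $h$, let $\mathrm{msg}_{h,v}(a)\in\Sigma^{D_0}$ list the labels of the left endpoints of the constraints in cell $(h,v)$, padded with a fixed label. Let $q=k^2$, and identify $\Sigma^{D_0}$ with a subset of $\mathbb Z_q$.

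**The Game.** Let $\gamma=1-1/k$ and $\iota=p/k$. The learner's actions are the elements of $\Sigma^{2k}$, read as labelings of a group. The opponent's actions are the pairs $(v,\kappa)\in[k]\times\mathbb Z_q^k$. Play starts at the empty string and has four phases.

1. *Writing.* At the state $(\rho_1,\dots,\rho_{h-1})$ with $h\le k$, the learner chooses a labeling $a_h$ of left group $h$, and a symbol $\rho_h$ is appended. With probability $\iota$, this symbol is $\kappa_h+\mathrm{msg}_{h,v}(a_h)$. Otherwise it is uniform in $\mathbb Z_q$.
2. *Waiting.* The state $\rho\in\mathbb Z_q^k$ moves to $(\rho,v)$ with probability $\iota$ and otherwise stays.
3. *Answering.* At $(\rho,v)$, the learner chooses a labeling $a'$ of right group $v$, and the state becomes $(\rho,v,a')$.
4. *Verdict.* This state is *accepted* under $\kappa$ if, for some $h$, the symbol $\rho_h-\kappa_h$ is a message that together with $a'$ satisfies the constraints of cell $(h,v)$. An accepted state moves to an absorbing goal with probability $\iota$. In every other case the state stays.

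The goal has reward one, and all other states have reward zero. The influence is at most $\iota=p(1-\gamma)$, and $N=2^{O(k\log k)}$.

We use only constant opponent policies, which play the same $(v,\kappa)$ everywhere. If $\tau\ge1$ is geometric with parameter $\iota$, then $\mathbb E\gamma^\tau=\gamma p/(1+\gamma p)$. Hence a bound on the acceptance probability that holds conditionally on each value of the waiting time gives the same bound on $\mathcal J/\omega$, where
$$
\omega=\gamma^{k+1}\Big(\frac{\gamma p}{1+\gamma p}\Big)^2\ge\frac{p^2}{27}
$$
for large $k$.

**Satisfiable Formulas.** Consider the stationary policy that follows a satisfying labeling. It is accepted whenever at least one message is written. Against every $(v,\kappa)$, it therefore earns at least
$$
\omega\big(1-(1-\iota)^k\big)\ge\omega(1-e^{-p}). \tag{D.1}
$$

**Unsatisfiable Formulas.** Let $(v,\kappa)$ be uniform, and fix any policy of the learner. Put $x_h=\rho_h-\kappa_h$. The pad $\kappa_h$ is not used before the $h$-th symbol is written. In both branches of that step, $\rho_h$ is therefore uniform and independent of $x_h$, $v$, and the earlier play.

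Consequently, $\rho$ is uniform and independent of $v$. Given $\rho$, $v$, and the learner's random seed, the symbols $x_h$ are independent. Each is the true message with probability $\iota$ and is uniform otherwise. The waiting time is independent of all these variables.

Condition on $\rho$, the seed, and the waiting time. The actions $a_1,\dots,a_k$ now form a labeling of the left side. The map $v\mapsto a'$ forms a labeling of the right side, and $v$ is still uniform. Let $W$ be the number of cells $(h,v)$ won for the realized $v$. Then $\mathbb EW\le(1-c')k$.

Acceptance requires either a true message in a won cell or a uniform symbol that lands in $\Sigma^{D_0}$. By Jensen's inequality, its probability is at most
$$
1-(1-\iota)^{(1-c')k}+k|\Sigma|^{D_0}/q .
$$
Thus every policy earns, on average over $(v,\kappa)$, at most
$$
\omega\big(1-e^{-(1-c')p}+o(1)\big). \tag{D.2}
$$

**Deciding Satisfiability.** Since $e^{-(1-c')p}-e^{-p}\ge c'p/e$, the bounds (D.1) and (D.2) differ by at least $c'p^3/100$ for large $k$. Set $c_0=c'/200$, and suppose that a learner as in the theorem exists.

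Run it against independent uniform constant policies $y_1,\dots,y_T$, drawn in advance. If the formula is satisfiable, its expected average performance is at least (D.1) minus $c_0p^3$. Otherwise, this performance is at most (D.2), because $y_t$ is independent of $\sigma_t$.

To estimate the performance, choose a uniform round, simulate its episode up to a time $h$ drawn with probability $(1-\gamma)\gamma^h$, and read the reward. This gives an unbiased estimate in $\{0,1\}$ after $O(k)$ steps in expectation. For fixed $p$, a constant number of independent runs distinguishes the two cases with bounded error.

The expected total time is
$$
\mathrm{poly}(N)\cdot\exp\big(O((k\log k)^{2-\alpha})\big)=\exp\big(n_0^{1-\alpha/2}\,\mathrm{polylog}(n_0)\big)=2^{o(n_0)} .
$$
Stopping at a large constant multiple of this time keeps the error bounded, which contradicts the randomized ETH. □
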